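# A Short Proof of the Polynomial Time Solvability of Max-Min Fairness Transceiver Design for the SIMO Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a single-input multi-output (SIMO) interference channel with known channels, positive noise powers, and a power budget at each transmitter. Liu, Hong, and Dai showed that the minimum signal to interference plus noise ratio (SINR) can be maximized over the powers and linear receivers, to any prescribed accuracy, in polynomial time. This letter gives a simpler proof. One application of the Cauchy–Schwarz inequality shows that, with optimal receivers, the SINR constraints are linear matrix inequalities in the reciprocals of the powers. No auxiliary problem, monotonicity lemma, or uniqueness argument is needed. For rational data, the running time is polynomial in the input length and the number of accuracy digits.

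**Index Terms**

Beamforming, complexity, hidden convexity, max-min fairness, SIMO interference channel.

## I. Introduction

Users of an interference channel can limit the harm they do to one another by choosing their powers and beamformers jointly. Under the max-min fairness criterion, the aim is to make the smallest SINR as large as possible. The difficulty of this task depends on the numbers of antennas.

With single-antenna receivers, the problem reduces to a sequence of second order cone programs [1], [2]. With at least three antennas per transmitter and two per receiver, it is strongly NP-hard [3]. For the SIMO case, Liu, Hong, and Dai [4] established polynomial time solvability. Since the SINR constraints are not convex in the powers, they reverse these constraints and obtain a semidefinite program (SDP). Through a monotonicity lemma and a uniqueness argument, they then show that the original constraints are feasible exactly when the reversed ones are all tight at the optimum of this SDP. The authors of [5] extended that argument to include base station association. Fixed point iterations in the framework of [6] also reach the optimum, but the complexity bound obtained for the normalized iteration in [5] is only pseudo-polynomial.

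We show in this letter that the reversal is unnecessary: the original constraints are already convex in the reciprocals of the powers. This follows from a variational formula for a quadratic form in an inverse matrix. The formula itself is known. It is a form of the minimum principle for parallel sums of matrices [7], and it is used in sparse Bayesian learning [8]. Our contribution is its application to the present problem, which we have not seen elsewhere. We prove the formula in full, and cite only general-purpose algorithms of convex optimization [9], [10].

## II. Problem Formulation

There are $K$ users, indexed by $\mathcal K=\{1,\dots,K\}$. Transmitter $k$ has one antenna and uses power $p_k\le P_k$. Receiver $k$ has $L$ antennas, noise power $\sigma_k^2>0$, and a beamformer $\mathbf u_k\in\mathbb C^L\setminus\{\mathbf 0\}$. Write $\mathbf h_{kj}\in\mathbb C^L$ for the channel from transmitter $j$ to receiver $k$, and put $\mathbf H_k=[\mathbf h_{k1},\dots,\mathbf h_{kK}]$. Then

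$$
\mathrm{SINR}_k=\frac{p_k|\mathbf u_k^\dagger\mathbf h_{kk}|^2}{\mathbf u_k^\dagger\mathbf N_k\mathbf u_k},\qquad
\mathbf N_k=\sigma_k^2\mathbf I+\sum_{j\ne k}p_j\mathbf h_{kj}\mathbf h_{kj}^\dagger\succ\mathbf 0,
\tag{1}
$$

and the design problem is

$$
\gamma^*=\max_{\{\mathbf u,\mathbf p\}}\ \min_{k\in\mathcal K}\ \mathrm{SINR}_k
\qquad\text{s.t.}\quad 0\le p_k\le P_k,\ k\in\mathcal K.
\tag{2}
$$

The maximum is attained, because the beamformers may be restricted to unit norm. As in [4], solving (2) means finding a feasible point whose value is at least $\gamma^*-\epsilon$ for a given tolerance $\epsilon$.

If some $P_k$ or $\mathbf h_{kk}$ vanishes, every feasible point is optimal. If $K=1$, full power with $\mathbf u_1=\mathbf h_{11}$ is optimal. We exclude these trivial cases. Then $\gamma^*>0$, so only positive powers matter, and we may use the variables

$$
x_k=P_k/p_k,\quad k\in\mathcal K.
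$$

The power constraints become $\mathbf x\ge\mathbf 1$. Let $f_k(\mathbf x)$ be the maximum of $\mathrm{SINR}_k$ over $\mathbf u_k$, and let $f=\min_k f_k$. Each beamformer affects only its own SINR, so (2) is equivalent to

$$
\gamma^*=\max_{\mathbf x\ge\mathbf 1}f(\mathbf x).
\tag{3}
$$

## III. Computational Complexity Analysis

In this section, we show that the superlevel sets of $f$ are convex and deduce that (2) is polynomial time solvable. For $\gamma>0$, define the $K\times K$ Hermitian matrix

$$
\mathbf A_k(\mathbf x,\gamma)=\frac{\mathbf H_k^\dagger\mathbf H_k}{\sigma_k^2}
+\operatorname{Diag}\Big(\frac{x_1}{P_1},\dots,-\gamma\frac{x_k}{P_k},\dots,\frac{x_K}{P_K}\Big),
\tag{4}
$$

where only the $k$-th entry of the second term carries the factor $-\gamma$. This matrix is affine in $\mathbf x$.

**Proposition 3.1:** *For $\mathbf x>\mathbf 0$ and $\gamma>0$, we have $f_k(\mathbf x)\ge\gamma$ if and only if $\mathbf A_k(\mathbf x,\gamma)\succeq\mathbf 0$.*

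The proposition rests on the following formula.

**Lemma 3.1:** *For $\mathbf x>\mathbf 0$ and $p_j=P_j/x_j$,*

$$
f_k(\mathbf x)=p_k\min_{\mathbf c\in\mathbb C^K,\ c_k=1}q_k(\mathbf c),\qquad
q_k(\mathbf c)=\frac{\|\mathbf H_k\mathbf c\|^2}{\sigma_k^2}+\sum_{j\ne k}\frac{|c_j|^2}{p_j}.
\tag{5}
$$

*An optimal beamformer and a minimizer are given by*

$$
\mathbf u_k=\mathbf N_k^{-1}\mathbf h_{kk},\qquad c_k=1,\qquad c_j=-p_j\mathbf h_{kj}^\dagger\mathbf u_k\quad(j\ne k).
\tag{6}
$$

*Proof:* For any $\mathbf u_k$ and any $\mathbf c$ with $c_k=1$,

$$
\mathbf u_k^\dagger\mathbf h_{kk}=(\sigma_k\mathbf u_k)^\dagger\frac{\mathbf H_k\mathbf c}{\sigma_k}-\sum_{j\ne k}\big(\sqrt{p_j}\,\mathbf u_k^\dagger\mathbf h_{kj}\big)\frac{c_j}{\sqrt{p_j}}.
$$

The Cauchy–Schwarz inequality gives $|\mathbf u_k^\dagger\mathbf h_{kk}|^2\le(\mathbf u_k^\dagger\mathbf N_k\mathbf u_k)\,q_k(\mathbf c)$, that is, $\mathrm{SINR}_k\le p_kq_k(\mathbf c)$. For the choice (6), we have $\mathbf H_k\mathbf c=\sigma_k^2\mathbf u_k$. Hence $q_k(\mathbf c)=\mathbf u_k^\dagger\mathbf N_k\mathbf u_k=\mathbf u_k^\dagger\mathbf h_{kk}$, and equality holds. ■

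*Proof of Proposition 3.1:* By (4),

$$
\mathbf c^\dagger\mathbf A_k(\mathbf x,\gamma)\mathbf c=q_k(\mathbf c)-\gamma|c_k|^2/p_k.
\tag{7}
$$

This is nonnegative whenever $c_k=0$. By scaling, it is therefore nonnegative for all $\mathbf c$ if and only if it is so for all $\mathbf c$ with $c_k=1$. By (5), the latter condition says that $f_k(\mathbf x)\ge\gamma$. ■

Thus a target $\gamma>0$ is achievable exactly when the SDP constraints

$$
\mathbf x\ge\mathbf 1,\qquad \mathbf A_k(\mathbf x,\gamma)\succeq\mathbf 0,\quad k\in\mathcal K,
\tag{8}
$$

are feasible. Any solution of (8), together with the beamformers (6), achieves the target.

If SDPs are regarded as exactly solvable, as they are in [4], *this already proves the theorem of* [4]. Indeed, its hypothesis $\min_kP_k\|\mathbf h_{kk}\|^2/\sigma_k^2\le R$ gives $\gamma^*\le R$, so bisection on $[0,R]$ solves (2) with $\lceil\log_2(R/\epsilon)\rceil$ instances of (8). Each instance has $K$ variables, $K$ blocks of order $K$, and $K$ scalar constraints. It costs $O(K^6)$ interior-point operations per accuracy digit [9]. Leaving out the number of digits, as [4] does, we stay within the bound $O(K^{6.5}L^{6.5}\log_2(R/\epsilon))$ stated there.

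An SDP solver, however, returns only approximate answers. To obtain a statement that does not depend on this convention, we apply the ellipsoid method directly to (3). The argument is the standard one for quasi-concave maximization, and it also dispenses with the bisection. We use the method in the following form.

*Ellipsoid method* [10, Theorem 3.2.1 and its proof]: Let $K\ge2$ and $0<\delta\le1$. The method proposes $T=O(K^2\log(K/\delta))$ points $\mathbf x^1,\dots,\mathbf x^T\in\mathbb R^K$ in turn, and receives a nonzero vector $\mathbf a^t$ after each one. Whatever these vectors are, the set

$$
\big\{\mathbf y\in[0,2/\delta]^K:\ (\mathbf a^t)^{\mathsf T}(\mathbf y-\mathbf x^t)\ge0\ \text{ for all }t\big\}
\tag{9}
$$

has volume less than $\delta^K$. Each step takes $O(K^2)$ arithmetic operations, counting a square root as one. For rational $\delta$ and $\mathbf a^t$, the method can be run with rounding in polynomial time, with rational points $\mathbf x^t$ whose length is polynomial in $K$ and the length of $\delta$.

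**Theorem 3.1:** *Let $0<\epsilon\le1$ and $\rho=\max\{1,\ \max_kP_k\|\mathbf h_{kk}\|^2/\sigma_k^2\}$. For arbitrary $K$ and $L$, a feasible point of (2) with value at least $\gamma^*-\epsilon$ can be found in*

$$
O\big(K^3L^2(K+L)\log(2K\rho/\epsilon)\big)
$$

*arithmetic operations. If $\epsilon$, the $P_k$, the $\sigma_k^2$, and the real and imaginary parts of the channels are rational, such a point can be found in time polynomial in their total binary length.*

*Proof:* Consider the following algorithm.

> **Algorithm 1: Reciprocal Power Algorithm for Problem (2)**
>
> **S1.** Record the feasible point $p_k=P_k$, $\mathbf u_k=\mathbf h_{kk}$, $k\in\mathcal K$. Start the ellipsoid method with $\delta=\epsilon/\rho$.
>
> **S2.** Answer each proposed point $\mathbf x$ as follows.
>
> (a) If some $x_k<1$, answer with the $k$-th unit vector $\mathbf a=\mathbf e_k$.
>
> (b) Otherwise, compute the powers and the beamformers (6), and record them if they improve on the record. Choose $k$ with $f_k(\mathbf x)=f(\mathbf x)=:\gamma>0$, and take its vector $\mathbf c$ from (6). Answer with $a_k=-\gamma/P_k$ and $a_j=|c_j|^2/P_j$ for $j\ne k$.
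>
> **S3.** After $T$ steps, output the record.

First, no answer cuts off a better feasible point. In case (a), every $\mathbf y\ge\mathbf 1$ satisfies $\mathbf a^{\mathsf T}(\mathbf y-\mathbf x)\ge0$. In case (b), (5) and (7) give $\mathbf c^\dagger\mathbf A_k(\mathbf x,\gamma)\mathbf c=0$. So Proposition 3.1 shows that every $\mathbf y\ge\mathbf 1$ with $f(\mathbf y)\ge f(\mathbf x)$ satisfies

$$
\mathbf a^{\mathsf T}(\mathbf y-\mathbf x)=\mathbf c^\dagger\mathbf A_k(\mathbf y,\gamma)\mathbf c\ge0.
\tag{10}
$$

Now suppose that the output has value below $\gamma^*-\epsilon$. Then $\gamma^*>\epsilon$. Let $\mathbf x^*$ solve (3). Taking $\mathbf c=\mathbf e_k$ in (5) gives $\gamma^*\le\rho/x_k^*$, so $\gamma^*\le\rho$ and $x_k^*\le1/\delta$ for all $k$. The cube $\mathcal C=\mathbf x^*+[0,\delta]^K$ therefore lies in $[1,2/\delta]^K$.

Since $\mathbf x^*\ge\mathbf 1$, moving from $\mathbf x^*$ to any $\mathbf y\in\mathcal C$ divides each power by a factor between $1$ and $1+\delta$. With the beamformers held fixed, no denominator in (1) increases. Hence

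$$
f(\mathbf y)\ge\frac{\gamma^*}{1+\delta}\ge\gamma^*-\delta\gamma^*\ge\gamma^*-\epsilon.
$$

Every point of $\mathcal C$ is thus better than every point examined in case (b). By (10), the set (9) contains $\mathcal C$. This is a contradiction, because $\mathcal C$ has volume $\delta^K$.

Finally, each of the $T=O(K^2\log(K\rho/\epsilon))$ steps forms and solves $K$ linear systems of order $L$, at a cost of $O(K^2L^2+KL^3)$ operations. This gives the stated count. For rational data, $\delta$ is rational of polynomial length, and each execution of **S2** takes polynomial time by exact Gaussian elimination [10, Sec. 1.4]. ■

The count in Theorem 3.1 involves the logarithm of the largest single-user signal to noise ratio, whereas $R$ bounds the smallest. This logarithm is polynomially bounded in the input length, so polynomial time solvability holds without the hypothesis on $R$.

## IV. A Numerical Example

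A small example, which can be checked by hand, shows why reciprocals are the right variables. Take $K=3$, $L=2$, $\sigma_1^2=1$, all $P_k=4$, and

$$
\mathbf h_{11}=(1,1)^{\mathsf T},\qquad\mathbf h_{12}=(1,0)^{\mathsf T},\qquad\mathbf h_{13}=(0,1)^{\mathsf T}.
$$

The best SINR of user 1 is $p_1/(1+p_2)+p_1/(1+p_3)$. It equals $3$ at both $\mathbf p=(4,1,3)$ and $\mathbf p=(4,3,1)$. The table lists the midpoint of these two points in three systems of coordinates.

| Coordinates | Powers at the midpoint | Best SINR of user 1 |
|---|---|---|
| $p_k$ | $(4,2,2)$ | $8/3<3$ |
| $\log p_k$ | $(4,\sqrt3,\sqrt3)$ | $8/(1+\sqrt3)<3$ |
| $P_k/p_k$ | $(4,3/2,3/2)$ | $16/5>3$ |

The constraint that this SINR be at least $3$ is therefore convex neither in the powers nor in their logarithms. In the reciprocals the midpoint satisfies it, as Proposition 3.1 guarantees.

## V. Conclusion

In this letter, we have given a short proof of the theorem of Liu, Hong, and Dai that max-min fairness linear transceiver design for the SIMO interference channel is solvable, to any prescribed accuracy, in polynomial time. The only step specific to the problem is a Cauchy–Schwarz inequality, which turns each SINR constraint into a linear matrix inequality in the reciprocal powers. Standard convex optimization then applies to the original constraints.

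## References

[1] A. Wiesel, Y. C. Eldar, and S. Shamai, "Linear precoding via conic optimization for fixed MIMO receivers," *IEEE Trans. Signal Process.*, vol. 54, no. 1, pp. 161–176, 2006.

[2] Y.-F. Liu, Y.-H. Dai, and Z.-Q. Luo, "Coordinated beamforming for MISO interference channel: Complexity analysis and efficient algorithms," *IEEE Trans. Signal Process.*, vol. 59, no. 3, pp. 1142–1157, 2011.

[3] Y.-F. Liu, Y.-H. Dai, and Z.-Q. Luo, "Max-min fairness linear transceiver design for a multi-user MIMO interference channel," *IEEE Trans. Signal Process.*, vol. 61, no. 9, pp. 2413–2423, 2013.

[4] Y.-F. Liu, M. Hong, and Y.-H. Dai, "Max-min fairness linear transceiver design problem for a multi-user SIMO interference channel is polynomial time solvable," *IEEE Signal Process. Lett.*, vol. 20, no. 1, pp. 27–30, 2013.

[5] W. Liu, R. Sun, Z.-Q. Luo, and J. Li, "Globally optimal joint uplink base station association and beamforming," arXiv:1512.04927, 2015.

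[6] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, pp. 1341–1347, 1995.

[7] W. N. Anderson, Jr. and R. J. Duffin, "Series and parallel addition of matrices," *J. Math. Anal. Appl.*, vol. 26, pp. 576–594, 1969.

[8] D. Wipf and S. Nagarajan, "A new view of automatic relevance determination," in *Advances in Neural Information Processing Systems 20*, 2008, pp. 1625–1632.

[9] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*. Philadelphia: SIAM, 2001.

[10] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer, 1988.
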